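# The worst-case gain from pairing resources in fractional makespan bounds for project scheduling with constant capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many fast lower bounds for the Resource Constrained Project Scheduling Problem (RCPSP) treat tasks as divisible workloads and examine one resource at a time. Arkhipov, Battaïa and Lazarev strengthened this relaxation by requiring each task to consume two resources in its own fixed proportion. We determine how much this requirement can add when capacities are constant. With release times only, coupling $k$ resources multiplies the single-resource bound by at most $3/2-1/(2k)$, which is $5/4$ for a pair. With release times and tails, coupling a pair multiplies it by at most $4/3$. Both constants are attained by projects with unit tasks. With release times only, the worst-case ratio between the bound for all $d$ resources and the best bound for $k$ of them tends to $3/2$ whenever $k=o(d)$. Measured in capacity instead of time, the worst-case gain is $3/2$ for a pair and $\Theta(\log d)$ for $d$ resources.

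## 1. Introduction

In the RCPSP, a set of tasks $N$ has to be scheduled under precedence constraints using a set $R$ of $d$ renewable resources. In this paper, every resource $X\in R$ has a constant capacity $c_X>0$. Task $j$ is described by the following integers:

- $p_j$ – its processing time;
- $a_{jX}\le c_X$ – its demand for resource $X$;
- $r_j$ – its head (release time), which must elapse before it starts;
- $q_j$ – its tail, which must elapse between its completion and the end of the project.

Heads and tails are either given or derived from the precedence graph. For a horizon $T$, the deadline of task $j$ is $T-q_j$. The objective is to minimize the makespan.

A classical relaxation keeps the heads and tails, makes the work divisible, and schedules each resource separately. A task may then use one resource early and another one late. Arkhipov, Battaïa and Lazarev (2019) exclude this for pairs of resources: in their *consumption schemes*, task $j$ always consumes $X$ and $Y$ in the proportion $a_{jX}:a_{jY}$. They evaluated the resulting bound experimentally. We ask **how much this proportionality requirement can be worth**.

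Let $LB_k$ be the best fractional bound obtained by imposing proportionality on at most $k$ resources at a time; a formal definition is given in Section 3. We prove four results.

1. Without tails, $LB_k\le(\frac32-\frac1{2k})LB_1$, and the constant is best possible for every $k$.
2. With heads and tails, $LB_2\le\frac43LB_1$, and the constant is best possible.
3. Without tails, the supremum of $LB_d/LB_k$ lies between $\frac32-2\sqrt{k/d}$ and $\frac32-\frac1{2d}$. Thus small groups of resources can miss almost the whole effect of coupling.
4. Suppose that each resource separately admits a fractional schedule within a given horizon. The worst-case capacity factor needed for a common fractional schedule is $3/2$ for $d=2$ and $\Theta(\log d)$ in general.

Section 2 reviews related work. The theorems are proved in Section 3. Section 4 gives integer examples, and Section 5 states what remains open.

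## 2. Previous research

**1. Single-resource bounds.** For one resource and divisible work, feasibility is decided by the interval conditions of Horn (1974), and the optimal horizon is the preemptive one-machine bound (Carlier, 1982). Baptiste, Le Pape and Nuijten (1999) applied this to cumulative resources in their fully and partially elastic relaxations. The splitting of tasks into unit pieces used below comes from their work.

**2. Bounds involving several resources.** The linear programs of Mingozzi, Maniezzo, Ricciardelli and Bianco (1998) and Baptiste and Demassey (2004) combine resources through sets of tasks that can run together. Sidorov (2026) infers additional cumulative constraints. These methods exploit the indivisibility of demands. Arkhipov et al. (2019) couple two resources in a divisible model, and maximize their cumulative consumption in a forward and a backward pass. Their model is the object of this paper.

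**3. Worst-case analyses.** Gafarov, Lazarev and Werner (2010) compare RCPSP lower bounds with the optimal makespan. Azar, Das and Sun (2026) show that the largest single-resource workload is asymptotically achievable for independent tasks with small demands and no heads or tails. In that setting all the bounds $LB_k$ coincide. Closest in spirit is the $e$-competitive algorithm of Azar, Cohen, Fiat and Roytman (2016) for online packing of splittable vectors, which compares a coupled packing with single-resource workloads.

To our knowledge, the worst-case ratios between the bounds $LB_k$ have not been determined before.

## 3. Worst-case analysis of the coupled bounds

Split task $j$ into $p_j$ *pieces*. Piece $i\in\{0,\dots,p_j-1\}$ has head $r_j+i$, tail $q_j+p_j-1-i$ and load vector $(a_{jX}/c_X)_{X\in R}$. The theorems hold for any finite set of pieces with nonnegative real data, so they also apply when tasks are not split. From now on, $j$ denotes a piece with load $w_j\in\mathbb R_+^R$, head $r_j$, tail $q_j$ and window $I_j(T)=[r_j,T-q_j)$.

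**Problem 1.** Given $S\subseteq R$ and a horizon $T$, are there step functions $x_j\ge0$, vanishing outside $I_j(T)$, such that

$$\int x_j(t)\,dt=1\quad\text{for all }j,\qquad \sum_j w_{jX}x_j(t)\le1\quad\text{for all }X\in S\text{ and all }t\,?\tag{1}$$

Such a family is a *scheme* for $S$. Let $T(S)$ be the infimum of the horizons admitting a scheme, and put

$$LB_k=\max_{|S|\le k}T(S).$$

Every feasible schedule gives a scheme, so $LB_1\le LB_2\le\dots\le LB_d$ are lower bounds on the makespan.

An instance is *one-sided* if all pieces have tail zero. Setting these tails to zero gives the model of the forward pass of Arkhipov et al. (2019) when there are no compulsory parts.

The analysis first restates feasibility in terms of resource prices (Section 3.1). It then treats one-sided instances (Section 3.2), pairs with heads and tails (Section 3.3), groups of resources (Section 3.4) and capacities (Section 3.5).

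We write $\|\lambda\|$ for the sum of the coordinates of a nonnegative vector, $\mathbf 1$ for the all-ones vector, $e_X$ for a unit vector, and $|I|$ for the length of a set of times.

### 3.1. Resource prices

A *price function* is a step function $\lambda:[0,T)\to\mathbb R_+^R$. The price of piece $j$ is

$$\pi_j=\min_{t\in I_j(T)}\lambda(t)\cdot w_j .$$

**Lemma 1.** *Let all windows be nonempty, and replace the capacity $1$ in (1) by $s>0$. A scheme for $R$ exists if and only if every price function satisfies*

$$\sum_j\pi_j\le s\int_0^T\|\lambda(t)\|\,dt.\tag{2}$$

**Proof.** Given a scheme, sum the inequalities $\pi_j\le\int x_j(t)\,\lambda(t)\cdot w_j\,dt$ to obtain (2).

Conversely, cut $[0,T)$ at the endpoints of the windows into intervals $E$. Distribute each piece among the intervals of its window in all possible ways. The resulting families of interval loads form a polytope. If no scheme exists, this polytope is disjoint from $\{(u_E):u_E\le s|E|\mathbf 1\text{ for all }E\}$. A strictly separating hyperplane has nonnegative coefficient vectors $\lambda_E$, and these define a price function violating (2). ∎

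**Lemma 2.** *Let resource $X$ have a scheme with horizon $H$, and let $\Delta\ge0$. For every nonempty set $A$ of pieces,*

$$\sum_{j\in A}w_{jX}\le\Big|\bigcup_{j\in A}I_j(H+\Delta)\Big|-\Delta.\tag{3}$$

*For numbers $f_j\ge0$, put $F(t)=\max\{f_j:t\in I_j(H+\Delta)\}$, with $\max\emptyset=0$. Then*

$$\sum_jf_jw_{jX}\le\int F(t)\,dt-\Delta\max_jf_j.\tag{4}$$

**Proof.** The scheme processes $A$ inside $\bigcup_{j\in A}I_j(H)$. The union in (3) contains this set, and also the interval of length $\Delta$ following its right end. This proves (3). To get (4), apply (3) to $A=\{j:f_j>v\}$ and integrate over $0\le v<\max_jf_j$. ∎

### 3.2. Release times only

In a one-sided instance the windows are nested, so later pieces face higher prices. The next lemma uses this order after reducing the instance to at most $d$ pieces.

**Lemma 3.** *Let $z\in\mathbb R^d_+$ with $\|z\|=1$. Let $\varphi_1\le\dots\le\varphi_n$ be functions on $\mathbb R^d_+$, each a minimum of finitely many linear forms with nonnegative coefficients, and suppose $\varphi_n(w)\le z\cdot w$ for all $w\ge0$. If $w_1,\dots,w_n\ge0$ have sum $H\mathbf 1$ with $H>0$, then*

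$$\sum_j\varphi_j(w_j)\le\sum_j(z\cdot w_j)\,\varphi_j(\mathbf 1)+\frac{d-1}{2d}H.$$

**Proof.** Discard zero vectors. The set $P=\{y\ge0:\sum_jy_jw_j=\mathbf 1\}$ is then a polytope containing $(1/H,\dots,1/H)$. It suffices to show that the linear function

$$L(y)=\sum_jy_j\big[\varphi_j(w_j)-(z\cdot w_j)\varphi_j(\mathbf 1)\big]$$

is at most $(d-1)/(2d)$ at every vertex $y$ of $P$.

A vertex has at most $d$ positive coordinates. Put $\mu_j=y_j\,z\cdot w_j$ and $A_{jl}=y_l\varphi_j(w_l)$. Then $\sum_j\mu_j=1$ and $0\le A_{jl}\le\mu_l$. Each $\varphi_j$ is superadditive and positively homogeneous, so $\varphi_j(\mathbf 1)\ge\sum_lA_{jl}$. Hence

$$L(y)\le\sum_lA_{ll}-\sum_{j,l}\mu_jA_{jl}=\sum_{j,l}\mu_j(A_{ll}-A_{jl}).$$

Terms with $j\ge l$ are nonpositive, and a term with $j<l$ is at most $\mu_j\mu_l$. Since at most $d$ of the $\mu_j$ are positive,

$$L(y)\le\sum_{j<l}\mu_j\mu_l=\frac12\Big(1-\sum_j\mu_j^2\Big)\le\frac12\Big(1-\frac1d\Big).\qquad∎$$

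**Theorem 1.** *Every one-sided instance satisfies*

$$LB_k\le\Big(\frac32-\frac1{2k}\Big)LB_1 .$$

*For every $k$, equality holds for some one-sided instance with $k$ resources.*

**Proof.** Restricting to a set of at most $k$ resources, it suffices to treat $k=d\ge2$. Fix $H>LB_1$, and put $\Delta=\frac{d-1}{2d}H$ and $T=H+\Delta$. We show that a scheme for $R$ with horizon $T$ exists.

Add a piece with head $0$ and load $H\mathbf 1-\sum_jw_j\ge0$. All heads are smaller than $H$, and

$$\sum_{j:\,r_j\ge u}w_j\le(H-u)\mathbf 1\qquad(0\le u<H).\tag{5}$$

For $u>0$ this follows from (3), and for $u=0$ it is an equality.

Take a price function $\lambda$, and let $z$ be its mean over $[H,T)$. This interval lies in every window. If $z=0$, all $\pi_j$ vanish and (2) holds. Otherwise, scale $\lambda$ so that $\|z\|=1$, that is, $\int_H^T\|\lambda\|=\Delta$. For $0\le t<H$ define

$$\psi_t(w)=\min_{\tau\in[t,T)}\lambda(\tau)\cdot w,\qquad g(t)=\psi_t(\mathbf 1).$$

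These functions are nondecreasing in $t$. They satisfy $\psi_t(w)\le z\cdot w$ and $g(t)\le\|\lambda(t)\|$. Sort the pieces by heads and apply Lemma 3 with $\varphi_j=\psi_{r_j}$:

$$\sum_j\pi_j\le\sum_j(z\cdot w_j)\,g(r_j)+\Delta .$$

For $v\ge0$, let $u$ be the smallest head with $g(u)>v$, if there is one. By (5), the pieces with $g(r_j)>v$ have total weight $\sum z\cdot w_j\le H-u$. This is at most $|\{t\in[0,H):g(t)>v\}|$. Integration over $v$ gives

$$\sum_j(z\cdot w_j)\,g(r_j)\le\int_0^Hg\le\int_0^H\|\lambda\| .$$

Thus $\sum_j\pi_j\le\int_0^T\|\lambda\|$, and Lemma 1 provides the scheme. Letting $H$ decrease to $LB_1$ proves the inequality.

For equality, take pieces $j=1,\dots,d$. Piece $j$ has head $j-1$, load $d/i$ on each resource $i\ge j$, and no other load. Resource $i$ alone can process piece $j\le i$ during $[(j-1)d/i,\,jd/i)$, so $LB_1=d$.

For a feasible horizon $T$, set $\lambda=(i/d)e_i$ on $[i-1,i)$ for $i<d$, and $\lambda=e_d$ on $[d-1,T)$. Every piece has price $1$. Inequality (2) reads

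$$d\le\frac{d-1}2+T-(d-1),$$

which gives $T\ge(3d-1)/2$. ∎

### 3.3. Pairs of resources with heads and tails

With tails, the windows need not be nested or have a common point. We therefore divide the price of each piece between the two resources by an explicit rule.

Fix $z=(a,b)\ge0$ with $a+b=1$. For a load $w=(w_X,w_Y)\ne0$ and a price $0\le\pi\le z\cdot w$, put $h=\pi/\max(w_X,w_Y)$ and

$$(f,g)=\begin{cases}h\,(1-b\rho,\;b),&\text{if }w_X\ge w_Y,\text{ where }\rho=w_Y/w_X,\\[2pt] h\,(a,\;1-a\sigma),&\text{if }w_X<w_Y,\text{ where }\sigma=w_X/w_Y.\end{cases}\tag{6}$$

In both cases $f,g\ge0$ and $fw_X+gw_Y=\pi$.

**Lemma 4.** *Let (6) assign $(f,g)$ to $(w,\pi)$ and $(f',g')$ to $(w',\pi')$. If $\lambda\ge0$ satisfies $\pi\le\lambda\cdot w$ and $\pi'\le\lambda\cdot w'$, then*

$$f+g'\le\|\lambda\|+\tfrac14 .$$

**Proof.** The hypotheses give $h,h'\le\|\lambda\|$.

We always have $f\le ah+\frac14$. In the second case of (6), $f=ah$. In the first, put $u=a+b\rho\le1$. Then $h\le u$, so $f-ah=h(1-u)\le u(1-u)\le\frac14$. Symmetrically, $g'\le bh'+\frac14$. This proves the lemma if $f=ah$ or $g'=bh'$.

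In the remaining case, $w$ is a multiple of $v=(1,\rho)$ and $w'$ is a multiple of $v'=(\sigma,1)$, with $\rho\le1$ and $\sigma<1$. We find $y\ge0$ such that

$$\|y\|\le\|\lambda\|,\qquad h\le y\cdot v\le z\cdot v,\qquad h'\le y\cdot v'\le z\cdot v'.\tag{7}$$

- If $h'\le\sigma h$, take $y=(h,0)$. The last inequality in (7) holds because $\sigma h\le\sigma(a+b\rho)\le a\sigma+b$.
- If $h\le\rho h'$, take $y=(0,h')$, symmetrically.
- Otherwise, take $y=(h-\rho h',\,h'-\sigma h)/(1-\rho\sigma)$. Then $y\cdot v=h\le\lambda\cdot v$ and $y\cdot v'=h'\le\lambda\cdot v'$. The identity $(1-\sigma)v+(1-\rho)v'=(1-\rho\sigma)\mathbf 1$ gives $\|y\|\le\|\lambda\|$.

By (7), $f+g'-\|\lambda\|\le E(y)$, where

$$E(y)=(1-b\rho)\,y\cdot v+(1-a\sigma)\,y\cdot v'-\|y\| .$$

The function $E$ is linear on the polygon $\{y\ge0:\ y\cdot v\le z\cdot v,\ y\cdot v'\le z\cdot v'\}$. The vertices of this polygon are among $0$, $z$, $(a+b\rho,0)$ and $(0,b+a\sigma)$. We have $E(0)=0$ and

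$$E(z)=b^2\rho(1-\rho)+a^2\sigma(1-\sigma)\le\tfrac14 .$$

With $u=a+b\rho$,

$$E(u,0)=u(\sigma-a\sigma^2-b\rho)\le u(\sigma-a\sigma^2-b\rho\sigma^2)=u\sigma(1-u\sigma)\le\tfrac14 .$$

The last vertex is symmetric. ∎

**Theorem 2.** *Every instance with heads and tails satisfies $LB_2\le\frac43LB_1$. Equality holds for some instance with two resources.*

**Proof.** We may assume $R=\{X,Y\}$. Fix $H>LB_1$, and put $\Delta=H/3$ and $T=H+\Delta=4\Delta$. Take a price function $\lambda$ and ignore the pieces with zero load, whose prices vanish.

Let $z$ minimize $\|z\|$ subject to

$$z\ge0,\qquad z\cdot w_j\ge\pi_j\quad\text{for all }j.\tag{8}$$

If $z=0$, then (2) holds trivially. Otherwise, scale $\lambda$ so that $\|z\|=1$, and let (6) assign $(f_j,g_j)$ to $(w_j,\pi_j)$. The vector $(\max_jf_j,\max_jg_j)$ satisfies (8). By the minimality of $z$,

$$\max_jf_j+\max_jg_j\ge1 .$$

Define $F$ from the $f_j$ and $G$ from the $g_j$ as in Lemma 2. If $t$ lies in the windows of two pieces, possibly equal, Lemma 4 applies to them with $\lambda(t)$. Hence $F(t)+G(t)\le\|\lambda(t)\|+\frac14$ on $[0,T)$. Applying (4) to both resources,

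$$\sum_j\pi_j=\sum_jf_jw_{jX}+\sum_jg_jw_{jY}\le\int_0^T(F+G)-\Delta\le\int_0^T\|\lambda\|+\frac T4-\Delta=\int_0^T\|\lambda\| .$$

By Lemma 1, $LB_2\le\frac43H$. Now let $H$ decrease to $LB_1$.

For equality, take three pieces:

- load $(1,0)$, head $0$ and tail $2$;
- load $(0,1)$, head $2$ and tail $0$;
- load $(2,2)$, head $0$ and tail $0$.

Then $LB_1=3$. For $3\le T<4$, set $\lambda=e_X$ on $[0,2)$ and $\lambda=e_Y$ on $[2,T)$. The prices are $1$, $1$ and $2$, whereas $\int\|\lambda\|=T<4$. Thus $LB_2=4$. ∎

For larger groups there is the elementary estimate $LB_d\le2LB_1$. Indeed, for $H>LB_1$, running every piece at rate $1/H$ on $[r_j,r_j+H)$ gives a scheme with horizon $2H$.

These results limit the test of Arkhipov et al. (2019). When no task has a compulsory part, the test chooses a resource $X$ and a splitting time. It bounds the consumption of $X$ before that time using a partner $Y$, and after that time using a partner $Z$. It rejects $T$ if the two bounds add up to less than the workload of $X$. Their Theorem 1 states that each bound is at least the corresponding consumption under any valid consumption scheme for the pair concerned.

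**Corollary 1.** *Consider a project with constant capacities, with heads and tails propagated along the precedence graph. Let $T$ be an integer with $T\ge r_j+2p_j+q_j$ for every original task $j$. The test accepts $T$ if $T>LB_3$. In particular, it accepts if $T>2LB_1$, or if $d=2$ and $T>\frac43LB_1$.*

**Proof.** All compulsory parts are empty, so their pre-processing changes neither capacities nor windows. A scheme for $\{X,Y,Z\}$ gives a valid consumption scheme for $X,Y$. Read backwards, it gives one for $X,Z$. Its consumptions of $X$ before and after the splitting time add up to the workload of $X$. ∎

Instance C in Section 4 shows that $LB_3$ cannot be replaced by $LB_2$ here.

### 3.4. Groups of resources

**Theorem 3.** *Let $1\le k\le d$. Over one-sided instances with $d$ resources,*

$$\frac32-2\sqrt{\frac kd}\;\le\;\sup\frac{LB_d}{LB_k}\;\le\;\frac32-\frac1{2d}.$$

**Proof.** The upper bound follows from Theorem 1. For the lower bound, put $m=\lfloor\sqrt{d/k}\rfloor$ and $n=km$. The claim is trivial if $m=1$, so let $m\ge2$.

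Start from the extremal instance of Theorem 1 with $m$ resources. Replace each resource $X$ by $n$ copies $(X,i)$. This gives $mn\le d$ resources; add unused ones to reach $d$. Replace piece $j$ by $n^m$ pieces $(j,\gamma)$, one for each choice $\gamma$ of a copy of every original resource. Piece $(j,\gamma)$ has head $r_j$, load $n^{1-m}w_{jX}$ on $(X,\gamma(X))$, and no load on the other copies.

Given a scheme for all new resources, put $x_j=n^{-m}\sum_\gamma x_{j\gamma}$. The resulting load on $X$ is the average of the loads on its copies, so this is a scheme for the original instance. Hence the new instance has $LB_d\ge(3m-1)/2$.

Now let $S$ contain at most $k$ new resources, and fix $H>m$. For each original resource $X$, take a scheme $x^X$ for $X$ alone with horizon $H$. Assign each piece $(j,\gamma)$ that uses $S$ to a resource $(X,i)\in S$ on which its load is largest, and run it according to $x_j^X$. Run the other pieces arbitrarily in their windows.

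Consider $(Y,l)\in S$. Pieces assigned to it contribute load at most $1$, and pieces assigned to other copies of $Y$ contribute nothing. A piece assigned to $(X,i)$ with $X\ne Y$ contributes only if $\gamma(X)=i$, $\gamma(Y)=l$ and $w_{jY}\le w_{jX}$. For each such $(X,i)$, the total contribution is at most

$$n^{m-2}\,n^{1-m}\sum_jw_{jX}x_j^X(t)\le\frac1n .$$

Every load in $S$ is therefore at most $1+(k-1)/n\le1+1/m$. Stretching time by the factor $1+1/m$ respects the heads and gives a scheme for $S$. Hence $LB_k\le m+1$, and

$$\frac{LB_d}{LB_k}\ge\frac{3m-1}{2(m+1)}=\frac32-\frac2{m+1}\ge\frac32-2\sqrt{\frac kd}.\qquad∎$$

### 3.5. The gain measured in capacity

Consider instances with heads and tails in which each of the $d$ resources has its own scheme with horizon $T$. Let $s_d$ be the infimum of the capacities $s$ for which every such instance has a common scheme with the same horizon.

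**Theorem 4.** *We have $s_2=3/2$, and for every $d$,*

$$1+\tfrac12\lfloor\log_2d\rfloor\le s_d\le4+8\ln(2d).$$

**Proof.** *Lower bound.* Let $l=\lfloor\log_2d\rfloor$ and $T=2^l$. Associate resource $X\in\{1,\dots,T\}$ with the slot $[X-1,X)$. For every dyadic interval $I\subseteq[0,T)$ of length at least $1$, create a piece with window $I$. It uses exactly the resources whose slots lie in $I$. Its load on each of them is $1$ if $|I|=1$, and $|I|/2$ otherwise.

Resource $X$ alone runs its unit piece in its own slot, and each of its other pieces in the half of $I$ that avoids this slot. Setting $\lambda=e_X$ in slot $X$ gives $\sum_j\pi_j=T(1+l/2)$ and $\int\|\lambda\|=T$. Lemma 1 gives $s_d\ge1+l/2$.

*Two resources.* Let $x^X$ and $x^Y$ be the two separate schemes. For $w_j\ne0$, put

$$\theta_j=\frac{w_{jX}^2}{w_{jX}^2+w_{jY}^2},\qquad x_j=\theta_jx_j^X+(1-\theta_j)x_j^Y .$$

Since $(1-\theta_j)w_{jX}\le w_{jY}/2$, the load on $X$ is at most $1+\frac12$. The same holds for $Y$.

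*Upper bound.* We adapt the classical truncation argument for the Hardy–Littlewood maximal function (Stein, 1970, Chapter I). Take a price function, and let $m_j$ be a median of $\|\lambda\|$ on $I_j=I_j(T)$. Choose $E_j\subseteq I_j$ of length $|I_j|/2$ such that $\|\lambda\|\le m_j$ on $E_j$ and $\|\lambda\|\ge m_j$ on the rest of $I_j$. Let $y_j$ be the mean of $\lambda$ over $E_j$. Then $\pi_j\le y_j\cdot w_j$.

Fix $X$ and $v>0$. With square brackets denoting indicators, define

$$h_v(t)=2\,\big[\|\lambda(t)\|>vd\big]+\frac{4\lambda_X(t)}v\,\big[v/2<\lambda_X(t)\le vd\big].$$

We claim that $y_{jX}>v$ implies $|I_j|\le\int_{I_j}h_v$. If $m_j>vd$, the first term of $h_v$ suffices. Otherwise $\lambda_X\le vd$ on $E_j$, and $\int_{E_j}\lambda_X>v|I_j|/2$. Times with $\lambda_X\le v/2$ contribute at most $v|I_j|/4$ to this integral, so the second term suffices.

A minimal subfamily of the intervals $\{I_j:y_{jX}>v\}$ with the same union covers each point at most twice. Together with (3), this gives

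$$\sum_{j:\,y_{jX}>v}w_{jX}\le2\int_0^Th_v(t)\,dt .$$

Integrating over $v>0$,

$$\sum_jy_{jX}w_{jX}\le\int_0^T\Big(\frac4d\|\lambda(t)\|+8\ln(2d)\,\lambda_X(t)\Big)dt .$$

Summation over $X$ proves (2) with $s=4+8\ln(2d)$. ∎

## 4. Numerical examples

The following projects have unit tasks, demands in $\{0,1\}$ and given heads and tails. For such data, scheduling one resource is a transportation problem with integral solutions. Thus even an exact solution of every one-resource problem gives only the value $LB_1$ in Table 1.

**Table 1.** Bounds and optimal makespans.

| Instance | Resources | Tails | $LB_1$ | $LB_d$ | Optimum | $LB_d/LB_1$ |
|---|---|---|---|---|---|---|
| A | $d\ge2$ | no | $2d$ | $3d-1$ | $3d-1$ | $3/2-1/(2d)$ |
| B | 2 | yes | 3 | 4 | 4 | $4/3$ |
| C | 3 | yes | 15 | 21 | 21 | $7/5$ |

**Instance A.** Resource $i$ has capacity $i$. Group $j\in\{1,\dots,d\}$ consists of $2d$ tasks with head $2(j-1)$, each requiring one unit of every resource $i\ge j$. This is the instance of Theorem 1 with time doubled.

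To reach makespan $3d-1$, run one task of each released group in every slot before time $2d$. Group $j$ then has $2(j-1)$ tasks left. Deal these cyclically, in group order, into $d-1$ further slots. Groups $1,\dots,i$ have $i(i-1)\le i(d-1)$ tasks left in total, so no slot receives more than $i$ of them.

**Instance B.** Both capacities are $1$. Take the instance of Theorem 2 and replace its last piece by two tasks with demand $(1,1)$. Running these two between the other two tasks gives makespan $4$.

**Instance C.** Resources $X,Y,Z$ have capacities $5,2,2$. The tasks are listed in Table 2.

**Table 2.** Tasks of instance C.

| Type | Number | Demand | Head | Tail |
|---|---|---|---|---|
| 1 | 20 | $(1,1,0)$ | 0 | 5 |
| 2 | 20 | $(1,0,1)$ | 5 | 0 |
| 3 | 10 | $(1,1,1)$ | 0 | 0 |
| 4 | 25 | $(1,0,0)$ | 5 | 5 |

Each resource has a workload of 15 slots and can finish in 15 slots. Resource $X$ runs types $1,3,4,2,3$ for $4,1,5,4,1$ slots. Resource $Y$ runs types $1,3$, and resource $Z$ runs types $3,2$.

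Every task available in the first five slots needs $Y$, so a common scheme uses at most 10 units of $X$ there. The same holds in the last five slots because of $Z$. Hence $75\le20+5(T-10)$, that is, $T\ge21$.

To reach 21, run one task each of types 1 and 3 in each of the first five slots, and one each of types 2 and 3 in each of the last five. Deal the remaining 55 tasks cyclically, by type, into the eleven middle slots.

The test of Arkhipov et al. makes the same count, with $Y$ as the forward partner and $Z$ as the backward partner. It therefore rejects every horizon from 15 to 20, although $LB_2\le20$ by Theorem 2. By changing partners, their test can exceed every bound obtained from a scheme for a single pair.

## 5. Conclusion

For constant capacities, proportional consumption of two resources raises the fractional makespan bound by at most one quarter with release times only, and by at most one third with heads and tails. Both values are attained. With release times only, the exact factor is now known for every number of resources.

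Constant capacities are needed for these results. Suppose a unit task requires $X$ and $Y$, and both resources are available from time $K\ge2$ on. Before that, let $X$ be available only in $[0,1)$ and $Y$ only in $[1,2)$. The single-resource bound is $2$, whereas the pair bound is $K+1$.

We have not determined the exact factor for three or more resources with heads and tails. For three resources it lies between $7/5$ and $2$. The exact worst case of the two-pass test of Arkhipov et al. also remains open.
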